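\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf Limits of sufficiency of the nonsmooth maximum principle for linear systems with a convex cost functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonsmooth maximum principle of Biswas and de Pinho is, in normal form, a sufficient optimality condition for linear systems with convex data. For smooth data it is enough that the cost be convex as a functional. We determine when this remains true without smoothness. We consider $\dot x=Ax+Bu$ in $\R^n$, with constant $A$ and $B\ne0$, a compact convex control set, a convex endpoint set, an affine state constraint and a Clarke regular endpoint cost. The integrand is locally Lipschitz, and the cost functional is assumed convex on the processes that meet the endpoint constraint and whose controls stay near the control set. The principle is sufficient for all piecewise affine integrands if and only if $(A,B)$ is controllable. It is sufficient for all subanalytic integrands if and only if $B$ has rank $n$. For no system is it sufficient for all locally Lipschitz integrands. In particular, it fails for a double integrator with a piecewise quadratic integrand. For controllable systems we construct a subset of the Clarke subdifferential with which the principle is still necessary for these problems and becomes sufficient in normal form.
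\end{abstract}

\section{INTRODUCTION}

The maximum principle of \cite{Pont62} was conceived as a necessary condition, but it was soon noticed that its normal form is also sufficient under convexity hypotheses \cite{Man66}. Clarke's extension to Lipschitz data \cite{Cla83} lost this property, even for linear dynamics and convex integrands, because partial subgradients of a convex function need not combine into a joint one. De Pinho and Vinter \cite{dPV95} recovered it by taking the subdifferential jointly in the state and the control. State constraints were added in \cite{DFF02} and \cite{DFF05}, and the Weierstrass condition in \cite{CdP09}. Biswas and de Pinho \cite{BdP} obtained a principle with both features, whose normal extremals are minima of linear-convex problems.

The smooth principle does more. For a linear system its normal form implies first order stationarity, so it is sufficient as soon as the cost is convex \emph{as a functional of the process}. The integrand itself need not be convex. A familiar instance is $\int_0^1(\dot x^2-x^2)\,dt$ with fixed endpoints. Here we ask whether the sufficiency result of \cite{BdP} can be improved to the same extent.

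The answer, Theorem \ref{main}, depends both on the system and on the class of integrands. If every velocity can be produced by a control, then convexity of the functional forces a subanalytic integrand to be Clarke regular almost everywhere along each admissible process, and sufficiency follows. For every other system there is a piecewise quadratic counterexample. Controllability is the exact condition for piecewise affine integrands, and no condition on the system is enough for general Lipschitz ones. Theorem \ref{repair} shows how to amend the adjoint inclusion so as to restore sufficiency for all controllable systems.

The closest earlier results we know are Proposition 4.1 in \cite{DFF02} and Proposition 2 in \cite{BdP}, which require a convex integrand. Zeidan \cite{Zei83} relaxes concavity of the Hamiltonian by means of an auxiliary matrix function. De Oliveira and Silva \cite{OS13} characterize the problems whose extremals are all optimal by an invexity property, which leaves the question of whether a convex functional has that property. Nonoptimal extremals of nonsmooth variational problems are well known; see, for example, \cite{Dol}. The point of ours is that they satisfy the joint inclusion in a convex problem.

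Three ideas used below have precedents. Automatic convexity of positively homogeneous integrands occurs, in a different setting, in \cite{KK16}. The tangency of an arc to the strata of a tame set is exploited in \cite{DIL15}. Our Lipschitz counterexample uses a function with a large Clarke subdifferential, in the manner of \cite{Roc82}.

\section{PRELIMINARIES}

\subsection{Notation}

We write $\B$ for the closed Euclidean unit ball and $r^+$ for $\max\{r,0\}$. The normal cone to a convex set $S$ is $N_S$. For a locally Lipschitz function $g$, we denote by $g'(z;\zeta)$ the one-sided directional derivative, by $g^\circ(z;\zeta)$ Clarke's directional derivative and by $\partial^Cg(z)$ Clarke's subdifferential. The function is \emph{regular} at $z$ if $g'(z;\cdot)$ exists and equals $g^\circ(z;\cdot)$. The limiting and Clarke subdifferentials then coincide. Convex functions and $C^1$ functions are regular. For an integrand $L(t,z)$, with $z=(x,u)$, these notions and the gradient $\nabla L$ always refer to the joint variable $z$.

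A continuous function is \emph{piecewise affine} if at each point it agrees with one of finitely many affine functions. It is \emph{piecewise quadratic} if the same holds with polynomials of degree at most two. An integrand is \emph{subanalytic} if it is continuous in $(t,z)$ and has a subanalytic graph. This covers continuous semialgebraic integrands, among them the autonomous piecewise quadratic ones.

\subsection{The Problem}

Fix $A\in\R^{n\times n}$ and $B\in\R^{n\times k}$ with $B\neq0$. A \emph{process} is a pair $z=(x,u)$, with $u$ bounded and measurable and $x$ absolutely continuous, such that
$$\dot x(t)=Ax(t)+Bu(t)\quad\text{a.e. }t\in[0,1].$$
The processes form a linear space $\Z$. We put $\pi z=(x(0),x(1))$ and $\Z_0=\{z\in\Z:\pi z=0\}$. Our problem is
$$
(P)\ \left\{\begin{array}{l}
\text{Minimize } J(z)=l(\pi z)+\displaystyle\int_0^1L(t,z(t))\,dt\\
\text{over } z\in\Z \text{ such that}\\
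\quad h(t,x(t))\le0\ \text{ for all }t,\\
\quad u(t)\in U\ \text{ a.e.},\qquad \pi z\in E.
\end{array}\right.
$$
A process that meets these constraints is \emph{admissible}. By a minimum we mean a global one.

\subsection{Assumptions}

We call $(P)$ a \emph{convex problem} if the following hold.
\begin{itemize}
\item[\bf B1] $U$ is compact and convex, $E$ is closed and convex, and $h(t,x)=\ip{D(t)}{x}-d(t)$ with $D$ and $d$ continuous.
\item[\bf B2] $l$ is locally Lipschitz and regular.
\item[\bf B3] $L$ is measurable in $t$, $L(\cdot,0)$ is integrable, and $L(t,\cdot)$ is Lipschitz on each bounded set, uniformly in $t$.
\item[\bf C] For some $\eps>0$, the functional $J$ is convex on
$$\F=\{z\in\Z:\ \pi z\in E,\ u(t)\in U+\eps\B\text{ a.e.}\}.$$
\end{itemize}
Assumption {\bf C} replaces the convexity of $l$ and $L(t,\cdot)$ required in \cite{BdP}. It reaches beyond the control and state constraints because $\partial^CL$ depends on the values of $L$ on both sides of their boundaries.

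\subsection{Auxiliary Results}

For our data, Theorem 3.1 in \cite{BdP} reads as follows.

\medskip
\begin{theorem}[\cite{BdP}]\label{BdP}
Assume {\bf B1}--{\bf B3} and let $z^*=(x^*,u^*)$ be a minimum of $(P)$. Then there are an absolutely continuous function $p$, a finite nonnegative measure $\mu$ and $\lambda_0\ge0$ such that
\begin{itemize}
\item[(i)] $\mu([0,1])+\|p\|_\infty+\lambda_0>0$;
\item[(ii)] for a.e. $t$, the vector $(\dot p(t)+A^Tq(t),B^Tq(t))$ lies in
$$\lambda_0\partial^CL(t,z^*(t))+\{0\}\times N_U(u^*(t));$$
\item[(iii)] for a.e. $t$, $u^*(t)$ maximizes over $U$ the function
$$u\mapsto\ip{q(t)}{Bu}-\lambda_0L(t,x^*(t),u);$$
\item[(iv)] $(p(0),-q(1))\in N_E(\pi z^*)+\lambda_0\partial^Cl(\pi z^*)$;
\item[(v)] for $\mu$-a.e. $t$, the point $(t,x^*(t))$ is in the closure of $\{h>0\}$, so that $h(t,x^*(t))=0$.
\end{itemize}
Here $q(t)=p(t)+\int_{[0,t)}D\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}D\,d\mu$.
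\end{theorem}
\medskip

A \emph{normal extremal} is an admissible process that satisfies (i)--(v) with $\lambda_0=1$.

We also need standard properties of globally subanalytic sets and maps, which we call \emph{definable}; see \cite{DM96}. The restriction to a compact box of a subanalytic integrand, or of a function analytic near the box, is definable.
\begin{itemize}
\item[\bf T1] A set described by a first order formula in definable data is definable. A definable family of nonempty sets has a definable selection.
\item[\bf T2] The domain of a definable map is a finite union of definable analytic submanifolds, on each of which the map is analytic. If a definable subset of $\R\times\R^m$ has empty interior, then all but finitely many of its sections in $\R^m$ have measure zero.
\item[\bf T3] The members of a definable family of subsets of $\R$ have a bounded number of components. The members of a definable family of real functions of one variable are piecewise $C^1$ and monotone, with a bounded number of pieces.
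\end{itemize}
By {\bf T3}, a subanalytic integrand satisfying {\bf B3} has directional derivatives everywhere.

\section{MAIN RESULTS}

\subsection{The Range of Sufficiency}

Given $(A,B)$, we say that the principle is \emph{sufficient for a class of integrands} if, in every convex problem with these matrices and with $L$ in the class, every normal extremal is a minimum. For regular integrands this is true for all $(A,B)$, by the usual verification argument (Step 2 in Section \ref{pfrepair}).

\medskip
\begin{theorem}\label{main}
Let $A\in\R^{n\times n}$ and $0\ne B\in\R^{n\times k}$.
\begin{itemize}
\item[(a)] The principle is sufficient for the integrands that are piecewise affine in $z$ if and only if $(A,B)$ is controllable.
\item[(b)] It is sufficient for the subanalytic integrands if and only if $\rank B=n$. The same equivalence holds for the autonomous piecewise quadratic integrands.
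\item[(c)] It is never sufficient for the class of all integrands satisfying {\bf B3}.
\end{itemize}
In each case of failure there is a counterexample with $L$ autonomous, $l=0$ and $h\equiv-1$.
\end{theorem}
\medskip

The positive part of (b) rests on the following fact.

\medskip
\begin{proposition}\label{regular}
Let $(P)$ be a convex problem with $\rank B=n$ and $L$ subanalytic, and let $z^*$ be admissible. Then $L(t,\cdot)$ is regular at $z^*(t)$ for a.e. $t$.
\end{proposition}
\medskip

The control $u^*$ is merely measurable here, and $L$ need not be regular everywhere. For instance, take $\dot x=u$, $x(0)=x(1)=0$ and
$$L=|x-u|+u^2-x^2+|x|u.$$
The last term has zero integral, so {\bf C} follows from Wirtinger's inequality. Yet $L$ is not regular at $(0,u)$ when $u<0$.

\subsection{The Double Integrator}

{\bf Example 1:} Put
\begin{equation}\label{L1}
L_1(x_1,x_2,u)=5(-x_1)^+-(x_1-x_2^2)^++8u^2
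\end{equation}
and consider
$$
\left\{\begin{array}{l}
\text{Minimize }\displaystyle\int_0^1L_1(x_1,x_2,u)\,dt\\
\text{subject to }\ \dot x_1=x_2,\quad\dot x_2=u,\quad|u|\le1/8,\\
\phantom{\text{subject to }}\ x(0)=x(1)=0.
\end{array}\right.
$$
Proposition \ref{convex} below shows that this is a convex problem.

In the cusp $0<x_1<x_2^2$ we have $L_1=8u^2$. Hence the origin is a limit of points near which $L_1$ is smooth and at which its gradient vanishes, and so $0\in\partial^CL_1(0)$. Moreover $L_1(0,0,u)\ge0$. Thus the zero process is a normal extremal, with $p=0$ and $\mu=0$. It is not a minimum: for small $s>0$, the process with $x_1=st^2(1-t)^2$ is admissible and its cost is at most $-s/30+O(s^2)$. $\blacksquare$

\medskip
\begin{proposition}\label{convex}
The functional $F(y)=\int_0^1L_1(y,\dot y,\ddot y)\,dt$ is convex on the set $Y$ of $y\in W^{2,\infty}(0,1)$ with $|\ddot y|\le1/4$ a.e. and $y=\dot y=0$ at both endpoints.
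\end{proposition}
\medskip

The reason is that a trajectory with small acceleration cannot stay in the cusp. Each crossing of the concave kink $x_1=x_2^2$ comes with a nearby crossing of the stronger convex kink $x_1=0$.

The example is unaffected if $\partial^C$ in (ii) is replaced by the limiting subdifferential, or by any subdifferential that has a closed graph and contains the gradient wherever the function is smooth.

The next example shows that the failure does not depend on small controls or fixed endpoints. Its integrand is semialgebraic and its cost is linear on all of $\Z$.

\medskip
{\bf Example 2:} Keep the same dynamics. Let $\rho=(x_1^2+x_2^4)^{1/4}$ and $\phi=\frac23\rho^3$. Then $\phi$ is $C^1$, with $\nabla\phi=(x_1,2x_2^3)/\rho$ and $\nabla\phi(0)=0$. Set
$$L=x_1+\frac{x_1x_2+2x_2^3u}{\rho},\quad l=\phi(x(0))-\phi(x(1)),$$
with $L(0,0,u)=0$. The dilation $(x_1,x_2)\mapsto(r^2x_1,rx_2)$ multiplies $x_1x_2/\rho$ and $x_2^3/\rho$ by $r^2$. Their gradients are therefore bounded near the origin, and $L$ is locally Lipschitz. Along processes $L=x_1+\frac{d}{dt}\phi(x)$, so $J=\int_0^1x_1\,dt$.

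Impose only $x(0)=0$ and $|u|\le1$. For $x_2<0$ we have $\nabla L(0,x_2,0)=(0,0,-2x_2^2)$, whence $0\in\partial^CL(0)$. The zero process is again a normal extremal with $p=0$, while $u\equiv-1$ has cost $-1/6$. $\blacksquare$

\subsection{A Sufficient Principle for Controllable Systems}

Fix a process $z^*$ and put
$$\ell_s(t,\zeta)=\frac{L(t,z^*(t)+s\zeta)-L(t,z^*(t))}{s}.$$
A \emph{tangent of $L$ along $z^*$} is a function $\ell(t,\zeta)$, measurable in $t$ and globally Lipschitz in $\zeta$ uniformly in $t$, with $\ell(t,0)=0$, such that for some sequence $s_i\downarrow0$
\begin{equation}\label{tangent}
\int_0^1\ell_{s_i}(t,z(t))\,dt\to\int_0^1\ell(t,z(t))\,dt
\end{equation}
for all bounded measurable $z:[0,1]\to\R^{n+k}$. If $L(t,\cdot)$ has directional derivatives, then $\ell(t,\zeta)=L'(t,z^*(t);\zeta)$ is a tangent, by dominated convergence.

\medskip
\begin{theorem}\label{repair}
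Let $(P)$ be a convex problem with $(A,B)$ controllable, and let $z^*$ be admissible. Then $L$ has a tangent along $z^*$, and every tangent $\ell$ has the following properties.
\begin{itemize}
\item[(a)] For a.e. $t$, $\ell(t,\cdot)$ is the support function of a nonempty compact convex set $G(t)\subset\partial^CL(t,z^*(t))$.
\item[(b)] If $z^*$ is a minimum, then (i)--(v) can be satisfied with $G(t)$ in place of $\partial^CL(t,z^*(t))$.
\item[(c)] If the conditions in (b) hold with $\lambda_0=1$, then $z^*$ is a minimum.
\end{itemize}
\end{theorem}
\medskip

Along the zero process of Example 1 we find
$$G(t)=[-5,-1]\times\{0\}\times\{0\},$$
whereas $\partial^CL_1(0)=[-5,0]\times\{0\}\times\{0\}$. The smaller set discards the gradients that come from the cusp.

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Variations of a Controllable System}

In this subsection $(A,B)$ is controllable. We use three constructions.

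\begin{itemize}
\item[\bf V1] Let $z\in\Z$ and $[\alpha,\beta]\subset(0,1)$. For every small $\delta>0$, some element of $\Z_0$ equals $z$ on $[\alpha,\beta]$ and vanishes outside $[\alpha-\delta,\beta+\delta]$. Indeed, any state can be steered to any other in time $\delta$.

\item[\bf V2] There is a countable set $\Z_1\subset\Z_0$ with this property: for each compact interval $I\subset(0,1)$ and each $t\in I$, the values at $t$ of those members of $\Z_1$ that are analytic near $I$ are dense in $\R^{n+k}$. To obtain it, apply {\bf V1}, with rational $\alpha$ and $\beta$, to the processes with a rational initial state and a constant rational control.

\item[\bf V3] Let $w$ be bounded, measurable and zero outside an interval $I$, and let $0<\theta<1$. Let $\chi_j$ have period $1/j$, be equal to $1$ on the first fraction $\theta$ of each period, and be equal to $-\theta/(1-\theta)$ on the rest. Then there are $z_j\in\Z_0$, zero outside $I$, with
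$$\|z_j-(0,\chi_jw)\|_\infty\to0.$$
Indeed $\chi_jw\to0$ weakly$^*$, so the state it generates from $0$ tends to zero uniformly. The error at the right end of $I$ is removed by a uniformly small control on $I$.
\end{itemize}

\begin{proposition}\label{auto}
Let $(A,B)$ be controllable. Let $\ell(t,\zeta)$ be measurable in $t$ and $K$-Lipschitz in $\zeta\in\R^{n+k}$, with $\ell(t,0)=0$. If $z\mapsto\int_0^1\ell(t,z(t))\,dt$ is sublinear on $\Z_0$, then $\ell(t,\cdot)$ is sublinear for a.e. $t$.
\end{proposition}
\medskip

\emph{Proof.} The function
$$\Delta(t,\zeta,\zeta')=\ell(t,\zeta)+\ell(t,\zeta')-\ell(t,\zeta+\zeta')$$
satisfies $|\Delta|\le2K\min\{|\zeta|,|\zeta'|\}$. Take $z,z'\in\Z_0$, and let $z'_\delta$ be obtained from $z'$ by {\bf V1}. However large $z'_\delta$ is on the two transition intervals,
\begin{align*}
0&\le\int_0^1\Delta(t,z,z'_\delta)\,dt\\
&\le\int_\alpha^\beta\Delta(t,z,z')\,dt+4K\delta\|z\|_\infty.
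\end{align*}
Let $\delta\downarrow0$. Since $\alpha$ and $\beta$ are arbitrary, $\Delta(t,z(t),z'(t))\ge0$ a.e. By {\bf V2}, $\ell(t,\cdot)$ is subadditive for a.e. $t$.

For $z\in\Z_0$, the nonnegative function $\Delta(t,z(t),z(t))$ has zero integral, by homogeneity of the functional. By {\bf V2} again, for a.e. $t$ we have $\ell(t,2\zeta)=2\ell(t,\zeta)$ for all $\zeta$. Thus $\ell(t,\cdot)$ is midpoint convex, hence convex. Finally, $r\mapsto\ell(t,r\zeta)/r$ is nondecreasing on $(0,\infty)$ and invariant under doubling, so it is constant. $\blacksquare$

\subsection{Proof of Theorem \ref{repair}}\label{pfrepair}

\emph{Step 1: existence and (a).} By {\bf B3} there is $K$ such that $\ell_s(t,\cdot)$ is $K$-Lipschitz on $s^{-1}\B$. Choose $s_i\downarrow0$ so that $\ell_{s_i}(\cdot,\zeta)$ converges weakly$^*$ in $L^\infty$ for every rational $\zeta$. Outside one null set the limits are $K$-Lipschitz in $\zeta$, and they extend to a function $\ell$ by continuity. Relation \eqref{tangent} holds for simple functions with rational values, and then for all bounded measurable $z$ by uniform approximation. So a tangent exists.

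Now let $\ell$ be any tangent. For $z\in\Z_0$ and small $s$ we have $z^*+sz\in\F$. By {\bf C}, the derivative $J'(z^*;z)$ exists and is sublinear in $z\in\Z_0$. By \eqref{tangent} it equals $\int_0^1\ell(t,z)\,dt$. Proposition \ref{auto} shows that $\ell(t,\cdot)$ is, for a.e. $t$, the support function of a nonempty compact convex set $G(t)$.

Apply \eqref{tangent} to $z=1_S\zeta$, with $S$ measurable and $\zeta$ rational. Fatou's lemma gives $\ell(t,\zeta)\le L^\circ(t,z^*(t);\zeta)$ a.e. Hence $G(t)\subset\partial^CL(t,z^*(t))$ a.e.

\smallskip
\emph{Step 2: proof of (c).} For $z\in\F$ put
$$\tilde J(z)=l'(\pi z^*;\pi z-\pi z^*)+\int_0^1\ell(t,z-z^*)\,dt.$$
By {\bf C} and \eqref{tangent},
\begin{equation}\label{support}
\tilde J(z)=J'(z^*;z-z^*)\le J(z)-J(z^*).
\end{equation}
Let $z$ be admissible and write $z-z^*=(\eta,w)$. Condition (ii), with $G(t)$ and $\lambda_0=1$, gives
$$\ell(t,\eta,w)\ge\ip{\dot p}{\eta}+\ip{q}{\dot\eta}\quad\text{a.e.}$$
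The integral of the right side is
$$\ip{q(1)}{\eta(1)}-\ip{p(0)}{\eta(0)}-\int_{[0,1]}\ip{D}{\eta}\,d\mu.$$
By (v), $\ip{D(t)}{\eta(t)}=h(t,x(t))\le0$ for $\mu$-a.e. $t$. By (iv) and {\bf B2},
$$l'(\pi z^*;\pi z-\pi z^*)\ge\ip{p(0)}{\eta(0)}-\ip{q(1)}{\eta(1)}.$$
Adding, we get $\tilde J(z)\ge0$, and \eqref{support} gives $J(z)\ge J(z^*)$.

This step uses only that $\ell(t,\cdot)$ is the support function of $G(t)$. For a regular integrand it therefore applies to any $(A,B)$, with $G=\partial^CL$.

\smallskip
\emph{Step 3: proof of (b).} The admissible set is convex. If $z^*$ is a minimum, the equality in \eqref{support} thus shows that $z^*$ also minimizes $\tilde J$ over this set. The data of $\tilde J$ are convex and satisfy {\bf B2} and {\bf B3}. Their subdifferentials at $z^*$ are $\partial^Cl(\pi z^*)$ and $G(t)$. Theorem \ref{BdP} applied to $\tilde J$ yields all the required conditions, except that (iii) takes the form
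$$\ip{q(t)}{B(u-u^*(t))}\le\lambda_0\ell(t,0,u-u^*(t)),\quad u\in U.$$
It remains to show that, for a.e. $t$ and all $u\in U$,
\begin{equation}\label{weier}
\ell(t,0,u-u^*(t))\le\ell_1(t,0,u-u^*(t)).
\end{equation}

Let $w$ be measurable with $u^*+w\in U$ a.e., and take $s=s_i$ so small that $s\|w\|_\infty<\eps$. Apply {\bf V3} with $I=[0,1]$ and $\theta=s/(1+s)$, so that $\chi_j$ takes the values $1$ and $-s$. For large $j$ we have $z^*+z_j\in\F$, and \eqref{support} gives $\int_0^1(\ell_1-\ell)(t,z_j)\,dt\ge0$. Let $j\to\infty$ and divide by $\theta$. Since $\ell_1(t,s\zeta)=s\ell_s(t,\zeta)$ and $\ell(t,\cdot)$ is positively homogeneous, we obtain
$$\int_0^1\big[(\ell_1-\ell)(t,0,w)+(\ell_{s_i}-\ell)(t,0,-w)\big]dt\ge0.$$
By \eqref{tangent}, the integral of the second term tends to $0$ as $i\to\infty$. Taking $w=1_S(u-u^*)$, with $S$ measurable and $u$ in a countable dense subset of $U$, we arrive at \eqref{weier}. $\blacksquare$

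\subsection{Proof of Proposition \ref{regular}}

Let $B^\dagger$ be a right inverse of $B$. Every Lipschitz arc $\eta$ is the state of the process $(\eta,B^\dagger(\dot\eta-A\eta))$. In particular, $(A,B)$ is controllable.

Let $\Sigma$ be the set of $(t,z)$ such that $L(t,\cdot)$ is not regular at $z$. Its intersection with any compact box is definable. Suppose that
$$S=\{t:(t,z^*(t))\in\Sigma\}$$
has positive measure. We first find an analytic piece of process that lies in $\Sigma$. We then show that {\bf C} rules it out.

\smallskip
\emph{Step 1: an analytic piece in $\Sigma$.} Choose a polytope $V$ with $U\subset V\subset U+\frac\eps2\B$, and $\rho>0$ with $\rho|B^\dagger|(1+|A|)\le\eps/2$. Let $W$ be the open set of $(\tau,\xi)\in(0,1)\times\R^n$ with
$$|\xi-x^*(\tau)|<\rho\min\{\tau,1-\tau\}.$$
Through every $(\tau,\xi)\in W$ passes a process with endpoints $\pi z^*$ and control in $U+\frac\eps2\B$. To obtain it, add to $x^*$ the arc that vanishes at $0$ and $1$, equals $\xi-x^*(\tau)$ at $\tau$, and is affine in between.

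Call a bounded definable set $M\subset W$ \emph{charged} if
$$S_M=\{t\in S:(t,x^*(t))\in M\}$$
has positive measure. Since $W$ is a countable union of boxes, charged sets exist. Take one, $M$, of least dimension. By {\bf T2} we may suppose that $M$ is an analytic submanifold.

Almost every $t\in S_M$ is an accumulation point of $S_M$ at which $\dot x^*=Ax^*+Bu^*$ and $u^*\in U$. At such a point $(1,\dot x^*(t))$ is tangent to $M$. Let $M'$ be the set of $(t,x)\in M$ for which some $u\in V$ satisfies
\begin{equation}\label{feedback}
(t,x,u)\in\Sigma,\qquad(1,Ax+Bu)\in T_{(t,x)}M.
\end{equation}
Then $M'$ is definable and charged, so $\dim M'=\dim M$. By {\bf T1} and {\bf T2}, on some nonempty relatively open subset of $M$ there is an analytic feedback $u=\kappa(t,x)\in V$ satisfying \eqref{feedback}.

An integral curve of the tangent field $(1,Ax+B\kappa(t,x))$ gives a solution $\bar z=(\bar x,\bar u)$ of the system, analytic near an interval $I=[t_1,t_2]\subset(0,1)$ with $t_1<t_2$, such that
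\begin{equation}\label{inSigma}
(t,\bar z(t))\in\Sigma\quad\text{for all }t\in I.
\end{equation}
By the choice of $W$, its restriction to $I$ extends to a process $\bar z$ with $\pi\bar z=\pi z^*$ and $\bar u\in U+\frac\eps2\B$ a.e.

\smallskip
\emph{Step 2: nearby points with almost maximal slope.} Fix $z\in\Z_1$ analytic near $I$ and put
$$\omega(t)=L^\circ(t,\bar z(t);z(t)),\qquad t\in I.$$
Below, $s>0$ is small and $C$ denotes constants independent of $s$.

Work in a bounded open box containing the graph of $\bar z$ over $I$, and let $\Omega$ be the set of its points near which $L$ is $C^1$ in all variables. By {\bf T2}, all but finitely many $t$-sections of $\Omega$ have full measure in the corresponding section of the box. The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{Cla83}. Hence {\bf T1} provides points $z_s(t)=(x_s(t),u_s(t))$, definable in $(s,t)$ and defined for all but finitely many $t\in I$, such that
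\begin{gather}
(t,z_s(t))\in\Omega,\qquad|z_s(t)-\bar z(t)|\le s,\nonumber\\
\ip{\nabla L(t,z_s(t))}{z(t)}\ge\omega(t)-s.\label{slope}
\end{gather}
In general $z_s$ is not a process.

\smallskip
\emph{Step 3: turning $z_s$ into a process.} Put $\eta_s=x_s-\bar x$. Its coordinates are bounded by $s$ and, by {\bf T3}, have a bounded number of monotone $C^1$ pieces. So the pointwise derivative satisfies $\int_I|\dot\eta_s|\,dt\le Cs$.

Let $O_s$ be the open set of $t\in(t_1,t_2)$ near which $z_s$ is $C^1$ and $|\dot\eta_s|<\sqrt s$. It has a bounded number of components, and $I\setminus O_s$ has measure at most $C\sqrt s$. Let $K_s$ be the compact set of points at distance at least $\sqrt s$ from $\R\setminus O_s$. Then $I\setminus K_s$ also has measure at most $C\sqrt s$.

Let $\tilde\eta$ be the continuous arc that equals $\eta_s$ on $K_s$, vanishes outside $(t_1,t_2)$ and is affine on the remaining gaps. Each gap has length at least $\sqrt s$. Thus $|\tilde\eta|\le s$, and $\tilde\eta$ is Lipschitz with constant $2\sqrt s$. Adding the process of $\tilde\eta$ to $\bar z$, we get a process $\tilde z=(\tilde x,\tilde u)$ with
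$$\|\tilde z-\bar z\|_\infty\le C\sqrt s,\qquad\tilde x=x_s\ \text{ on }K_s.$$

To correct the control, apply {\bf V3} on $I$ with $w=1_{K_s}(u_s-\tilde u)$ and $\theta=1-s^{1/4}$. We have $|w|\le C\sqrt s$, so $|\chi_jw|\le Cs^{1/4}$. On $K_s\cap\{\chi_j=1\}$ the difference between $\tilde z+z_j$ and $z_s$ tends to zero uniformly as $j\to\infty$. Also, the graph of $z_s$ over $K_s$ is a compact subset of $\Omega$.

For a large enough $j$, the process $\hat z_s=\tilde z+z_j$ therefore has the following properties. It equals $\bar z$ outside $I$, it satisfies $\|\hat z_s-\bar z\|_\infty\le Cs^{1/4}$, and by \eqref{slope}
$$L'(t,\hat z_s(t);z(t))\ge\omega(t)-2s$$
on $I$, except on a set of measure at most $Cs^{1/4}$. Both sides are uniformly bounded, so
\begin{equation}\label{lower}
\int_IL'(t,\hat z_s;z)\,dt\ge\int_I\omega\,dt-Cs^{1/4}.
\end{equation}

\smallskip
\emph{Step 4: use of convexity.} For small $r,s>0$, both $\hat z_s$ and $\hat z_s+rz$ belong to $\F$. By {\bf C},
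$$\int_0^1L'(t,\hat z_s;z)\,dt\le\frac{J(\hat z_s+rz)-J(\hat z_s)}{r}.$$
Let $s\downarrow0$ and then $r\downarrow0$. The right side tends to $\int_0^1L'(t,\bar z;z)\,dt$. Since $\hat z_s=\bar z$ outside $I$, \eqref{lower} yields
$$\int_IL^\circ(t,\bar z;z)\,dt\le\int_IL'(t,\bar z;z)\,dt.$$
As $L'\le L^\circ$, the two integrands agree a.e. on $I$. Both are continuous in the direction. By {\bf V2}, $L(t,\cdot)$ is then regular at $\bar z(t)$ for a.e. $t\in I$, which contradicts \eqref{inSigma}. $\blacksquare$

\subsection{Proof of Proposition \ref{convex}}

\emph{Step 1: reduction to polynomials.} The functional $F$ is continuous in the norm of $W^{2,2}$. The polynomials of $Y$ with $\|\ddot y\|_\infty<1/4$ are dense in $Y$ for this norm. To see this, note that the second derivatives of the elements of $Y$ are the functions bounded by $1/4$ and orthogonal to the affine functions. Shrink such a function slightly, approximate it in $L^2$ by a polynomial with the same bound, and subtract the small projection of that polynomial on the affine functions.

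It is therefore enough to prove convexity of $\varphi(s)=F(y_s)$ on $[0,1]$, where
$$y_s=t^2(1-t)^2P_s\in Y,\quad P_s=(1-s)P_0+sP_1,$$
and $P_0,P_1$ are polynomials. After a small perturbation we may assume that they are linearly independent and have no common zero. Put $\eta=y_1-y_0$ and $g_s=y_s-\dot y_s^2$. Then
\begin{equation}\label{gdot}
\dot g_s=\dot y_s(1-2\ddot y_s),\qquad1-2\ddot y_s\ge\tfrac12.
\end{equation}
For every $s$, $y_s$ is a nonzero polynomial, and by \eqref{gdot} so is $g_s$. Dominated convergence shows that $\varphi$ is $C^1$.

A multiple zero of $P_s$ is a zero of the Wronskian of $P_0$ and $P_1$, which is a nonzero polynomial. Moreover, each $t$ is a zero of $P_s$ for at most one $s$. Hence, for all but finitely many $s$, the zeros of $y_s$ in $(0,1)$ are simple and its zeros at $0$ and $1$ have order exactly two. By \eqref{gdot} the same is true of $g_s$. It suffices to show that $\varphi''(s)\ge0$ for these $s$.

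Fix such an $s$ and drop the subscript. Nearby, the interior zeros move smoothly and no new ones appear. Differentiating twice, we get
\begin{align}
\varphi''={}&5\sum_{y(\sigma)=0}\frac{\eta(\sigma)^2}{|\dot y(\sigma)|}
-\sum_{g(\tau)=0}\frac{(\eta-2\dot y\dot\eta)(\tau)^2}{|\dot g(\tau)|}\nonumber\\
&+2\int_{\{g>0\}}\dot\eta^2\,dt+16\int_0^1\ddot\eta^2\,dt,\label{second}
\end{align}
where the sums run over the zeros in $(0,1)$.

\smallskip
\emph{Step 2: pairing the zeros.} Let $\tau\in(0,1)$ be a zero of $g$ and put $v=\dot y(\tau)$. Then $v\ne0$ and $y(\tau)=v^2$. Suppose that $v>0$; the other case follows by reversing time. Let $(\sigma,\tau)$ be the largest interval ending at $\tau$ on which $y>0$ and $\dot y>0$. There $|\frac d{dt}\dot y^2|\le\frac12\dot y$, so $|\dot y^2-v^2|\le v^2/2$. It follows that $\dot y(\sigma)\neq0$, hence $\sigma>0$ and $y(\sigma)=0$. On this interval $\frac23|v|\le|\dot y|\le\frac54|v|$, while $y$ changes by $v^2$. Thus, for either sign of $v$,
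\begin{equation}\label{pair}
|\dot y(\sigma)|\le\tfrac54|v|,\qquad\tfrac45|v|\le|\tau-\sigma|\le\tfrac32|v|.
\end{equation}

By \eqref{gdot}, $g<0$ at $\sigma$ and between $\sigma$ and $\tau$. The open interval between these points is therefore a component of $\{y>0>g\}$, and $\tau$ is its only endpoint at which $g$ vanishes. So different zeros $\tau$ give disjoint intervals. They also give different points $\sigma$, because $y$ changes sign at $\sigma$.

\smallskip
\emph{Step 3: the estimate.} Let $m=\|\dot\eta\|_\infty$. By \eqref{pair},
$$|\eta(\tau)-2v\dot\eta(\tau)|\le|\eta(\sigma)|+\tfrac72|v|m.$$
Since $|\dot g(\tau)|\ge|v|/2$, the term of $\tau$ in the second sum of \eqref{second} is at most
$$\frac{4\eta(\sigma)^2}{|v|}+49|v|m^2\le\frac{5\eta(\sigma)^2}{|\dot y(\sigma)|}+\frac{245}{4}m^2|\tau-\sigma|.$$
Summing over $\tau$ and using Step 2, we obtain
$$\varphi''\ge16\int_0^1\ddot\eta^2\,dt-\frac{245}4m^2.$$
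Finally, $\dot\eta$ vanishes at both endpoints. Hence $m\le\frac12\int_0^1|\ddot\eta|\,dt$ and $m^2\le\frac14\int_0^1\ddot\eta^2\,dt$. As $245/16<16$, we conclude that $\varphi''\ge0$. $\blacksquare$

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: the positive statements.} In both cases $(A,B)$ is controllable and $\ell(t,\cdot)=L'(t,z^*(t);\cdot)$ is a tangent. By Theorem \ref{repair}(c), it is enough to show that $G(t)=\partial^CL(t,z^*(t))$ a.e. If $L(t,\cdot)$ is piecewise affine, this holds because
$$L(t,z^*(t)+\zeta)=L(t,z^*(t))+\ell(t,\zeta)$$
for all small $\zeta$. If $L$ is subanalytic and $\rank B=n$, it holds by Proposition \ref{regular}.

In the remaining steps $l=0$, $h\equiv-1$ and $L$ is autonomous. An admissible $z^*$ is then a normal extremal, with $p=0$ and $\mu=0$, provided that for a.e. $t$
\begin{equation}\label{test}
\begin{gathered}
0\in\partial^CL(z^*(t)),\\
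L(x^*(t),u)\ge L(z^*(t))\quad\text{for all }u\in U.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: $(A,B)$ is not controllable.} Take $c\ne0$ orthogonal to the controllable subspace, and $b\ne0$ in the range of $B$. Let $U=\B$, $E=\{0\}\times\R^n$ and
$$L=|\ip{b+c}{x}|-|\ip bx|+\ip bx.$$
On $\F$ we have $\ip cx=0$, so $J=\int_0^1\ip bx\,dt$. This is a linear functional of $u$, and it is not zero because $B^Tb\ne0$. Thus {\bf C} holds and the zero process is not a minimum.

On the half space $\ip bx>0$ we have $L=|\ip{b+c}x|$. Since $b$ and $b+c$ are independent, both gradients $\pm(b+c,0)$ occur arbitrarily near the origin. So $z^*=0$ satisfies \eqref{test}. This completes (a), and proves (b) and (c) for uncontrollable pairs.

\smallskip
\emph{Step 3: $(A,B)$ is controllable and $\rank B<n$.} The subspace $\ker B^T$ is nonzero and, by controllability, is not invariant under $A^T$. Choose $c$ with $B^Tc=0$ and $b:=B^TA^Tc\ne0$. The linear map
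$$\Pi(x,u)=\big(\ip cx,\ \ip c{Ax},\ \ip c{A^2x}+\ip bu\big)$$
is onto $\R^3$. Along any process it equals $(y,\dot y,\ddot y)$, where $y=\ip cx$.

Let $L=L_1\circ\Pi$, with $L_1$ as in \eqref{L1}. This integrand is piecewise quadratic. Let $E$ be given by $x(0)=0$ and $y(1)=\dot y(1)=0$. Take $U=\eps\B$, with $\eps$ so small that $x(0)=0$ and $|u|\le2\eps$ imply $|\ddot y|\le1/4$. Then {\bf C} holds by Proposition \ref{convex}. Since $\Pi$ is onto, $z^*=0$ satisfies \eqref{test} as in Example 1.

The output $y=st^2(1-t)^2$ is produced from $x(0)=0$ by the feedback
$$u=\big(\ddot y(t)-\ip c{A^2x}\big)b/|b|^2.$$
The resulting process depends linearly on $s$. For small $s>0$ it is admissible and has negative cost. This completes (b), and proves (c) when $\rank B<n$.

\smallskip
\emph{Step 4: $\rank B=n$.} Let $O\subset\R$ be open and dense, with measure at most $1/4$, and put
$$\psi(y)=-\mathrm{meas}\big(O\cap(-\infty,y)\big).$$
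Then $\psi$ is Lipschitz, $|\psi|\le1/4$, and $\psi'=-1$ on $O$. Fix a unit vector $c$ and write $y=\ip cx$ and $v=\ip c{Ax+Bu}$. The map $(x,u)\mapsto(y,v)$ is onto $\R^2$, and $v=\dot y$ along processes. Set
$$L=y+\psi(y)v+\tfrac14|v-1|,\qquad E=\{(0,c)\}.$$
Let $x^*(t)=tc$ and $u^*(t)=B^\dagger(c-tAc)$, and let $U$ be a closed ball containing the values of $u^*$ in its interior. The integral of $\psi(y)\dot y$ is constant on $\F$, so {\bf C} holds.

Where $y\in O$ and $v\neq1$, the function $L$ is smooth, and its gradient in $(y,v)$ is $(1-v,\psi(y)\pm\frac14)$. As $(y,v)\to(t,1)$ these gradients tend to $(0,\psi(t)\pm\frac14)$, and the segment joining the two limits contains $0$. Moreover $v=1$ minimizes $\psi(t)v+\frac14|v-1|$. Hence $z^*$ satisfies \eqref{test}.

For small $s>0$, however, the arc
$$x(t)=x^*(t)-s\min\{t,1-t,\tfrac14\}\,c$$
is the state of an admissible process. Its cost is $J(z^*)-\frac{3s}{16}+\frac s8<J(z^*)$. This completes (c). $\blacksquare$

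\section{CONCLUSIONS}

For time invariant linear systems and a fixed compact convex control set, we have determined for three classes of integrands when the sufficiency result of \cite{BdP} extends to problems whose cost is convex only as a functional, in the sense of {\bf C}. The exact condition is controllability for piecewise affine integrands and $\rank B=n$ for subanalytic ones. For general Lipschitz integrands the extension always fails. The double integrator shows that no subdifferential with a closed graph that contains the gradients at smooth points can remove the obstruction. For controllable systems the sets $G(t)$ do remove it. We have not treated time dependent matrices or control sets, and Theorem \ref{repair} is claimed only for convex problems.

\end{document}
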